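# Anytime Fairness in Stochastic Combinatorial MABs: A Short Proof by Apportionment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pokhriyal, Jain, Ghalme and Aggarwal proposed `Fair-CMAB`, a framework meant to make any combinatorial bandit algorithm meet per-arm quotas at all times after an initial interval, while preserving the order of its regret. Their fairness theorem is false for the algorithm as printed, as a nine-arm example shows. We repair the algorithm by changing one rule: a fairness round pulls the $K$ arms with the largest ratio $r_i/(c_i+1)$, where $r_i$ is the quota of arm $i$ and $c_i$ counts its fairness pulls. Both guarantees then have short, self-contained proofs, the core of which is a one-paragraph induction. Fairness holds from the first round. If the fairness rounds are spread evenly, it holds for every feasible quota vector, and the additive regret term no longer depends on an episode length.

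## KEYWORDS

Combinatorial Bandits; Anytime Fairness; Apportionment

## 1 INTRODUCTION

In a Combinatorial Multi-Armed Bandit (CMAB) problem, a learner repeatedly chooses $K$ of $N$ arms and receives a random reward [5, 9]. A learner that seeks only reward will starve the weaker arms. When arms are workers or advertisers, it is natural to require that arm $i$ has been pulled at least $\lfloor r_it\rfloor$ times by every time $t$.

Pokhriyal et al. [11] approach this requirement by reserving some rounds for fairness and giving the others to a black-box learner. Their main result has two parts. Theorem 1 of [11] asserts that all quotas are met after an initial interval. Theorem 2 of [11] asserts that the learner's regret bound survives, up to a factor $1-\eta$ in the approximation ratio and an additive term of the order of the episode length $H$. Here $\eta$ is the fraction of rounds that the quotas require.

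Their argument solves a makespan problem in each episode by the Longest Remaining Processing Time (LRPT) rule, and carries rounding errors from one episode to the next. We avoid this bookkeeping by ranking arms with priorities that never increase. Our contributions are as follows.

1. With the new ranking, we prove fairness under the hypotheses of [11], on the same intervals, and with no initial exception (Theorem 1). We also prove the regret bound with explicit constants (Theorem 2). No outside result is used.
2. The same proof works without episodes. It then covers every feasible quota vector and uses exactly $\lceil\eta T\rceil$ fairness rounds out of $T$.
3. We show that a repair is unavoidable. The printed algorithm can violate a quota infinitely often (Proposition 1), so Theorem 1 of [11] cannot be proved verbatim.

## 2 RELATED WORK

### 2.1 Fairness in Stochastic and Combinatorial Bandits

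Li et al. [6] and Liu et al. [7] study quotas under semi-bandit feedback, with guarantees that hold asymptotically or in expectation. Patil et al. [10] introduced the anytime requirement. They meet it with a black-box learner when $K=1$ and $r_i<1/N$, using an induction over $N+1$ classes of deficits.

The closest work is [11], which builds on McNaughton's makespan formula [8]. We take from it the model, the separation of fairness rounds from learning rounds, and the reward decomposition in the regret proof. Our simplification lies in the fairness proof.

### 2.2 Proportional Scheduling and Apportionment

For $K=1$, our ranking is the Jefferson (D'Hondt) apportionment method. The summation that ends our Lemma 1 is the classical proof that this method satisfies lower quota; see Balinski and Young [2]. The ranking is also an earliest-deadline rule, as is Tijdeman's solution of the chairman assignment problem [13].

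For general $K$, the existence of proportional schedules is known. Baruah et al. [3] prove it for rational weights by integral network flows, and give an algorithm with a recursive tie-breaking rule. Cembrano et al. [4, Proposition 1] give a flow proof for real weights and a known horizon. These results also stop an arm from running ahead of its share. Under that extra constraint, tie-breaking among deadlines becomes critical [12]. Anderson and Srinivasan [1] relax the constraint by allowing early execution within a job.

Quotas impose no upper constraint at all. We show that the plain Jefferson ranking then suffices for every $K$, with arbitrary ties, real weights and an unknown horizon. We know of no earlier statement of this fact, although it may be folklore.

## 3 PROBLEM FORMULATION

There are $N$ arms and an integer $1\le K\le N$, and every set of $K$ arms is an allowed action. When all subsets are allowed, we take $K=N$, as in [11]. In round $t$, the algorithm plays an action $S_t$ and earns $f_t(S_t)\in[0,1]$. The environment is independent and identically distributed across rounds, and feedback may be semi-bandit or full-bandit. Let $f(S)=\mathbb E[f_t(S)]$, and let $S^\star$ maximize $f$. The horizon $T$ is unknown.

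### 3.1 Fairness Requirement

Each arm has a quota $r_i\ge0$. Let $n_{i,t}$ be the number of pulls of arm $i$ in rounds $1,\dots,t$.

**Definition 1.** An algorithm is *anytime fair* if, on every run, $n_{i,t}\ge\lfloor r_it\rfloor$ for all arms $i$ and all $t\ge1$.

The *load* of the quotas is
$$\eta=\max\Big\{\frac1K\sum_i r_i,\ \max_i r_i\Big\}.$$

### 3.2 Regret

**Definition 2.** The *$\alpha$-regret* after $T$ rounds is
$$\alpha Tf(S^\star)-\mathbb E\Big[\sum_{t=1}^Tf_t(S_t)\Big].$$

## 4 THE FRAMEWORK: FAIRNESS ROUNDS AND LEARNING ROUNDS

A *timetable* labels each round in advance as a fairness round or a learning round. Let $F(t)$ count the fairness rounds among the first $t$. The analysis needs only one property of the timetable: for some constant $B$,
$$\eta t\le F(t)\le\eta t+B\qquad\text{for all }t\ge0.\tag{1}$$

*The even timetable.* Assume $\eta\le1$. Make $t$ a fairness round exactly when $\lceil\eta t\rceil>\lceil\eta(t-1)\rceil$. Then $F(t)=\lceil\eta t\rceil$, so (1) holds with $B=1$.

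*The episodic timetable of [11].* Let $\kappa=\lceil N/K\rceil$. Assume the hypotheses of [11, Theorem 1], namely that for some $\epsilon>0$ and an integer $H$,
$$0\le r_i\le\frac1{2\kappa}-\epsilon\quad\text{for all }i,\qquad H\ge\frac1\epsilon.\tag{2}$$
For $\ell\ge0$, put
$$M_\ell=\max\Big\{\Big\lceil\frac1K\sum_i\lceil r_i\ell H\rceil\Big\rceil,\ \max_i\lceil r_i\ell H\rceil\Big\}.$$
This is the quantity written $\ell H\eta_{\ell H}$ in [11]. The timetable opens with $M_1$ fairness rounds. Episodes $\ell=1,2,\dots$ of length $H$ follow. Episode $\ell$ starts with $M_{\ell+1}-M_\ell$ fairness rounds and spends the rest on learning. Lemma 2 below verifies (1) with $B=H$.

## 5 THE ALGORITHM

**Algorithm 1: `Fair-CMAB` with Jefferson priorities**

*Input:* quotas $r$, cardinality $K$, a timetable, and a CMAB algorithm `Learn`.

1. Set $c_i=0$ for every arm $i$.
2. In a fairness round, pull $K$ arms of largest *priority* $r_i/(c_i+1)$, breaking ties arbitrarily. Add $1$ to the counter $c_i$ of each arm pulled.
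3. In a learning round, run one step of `Learn`.

The counters record only fairness pulls and are never reset. `Learn` sees feedback only from its own rounds. With the episodic timetable, Algorithm 1 differs from `Fair-CMAB` only in how it ranks the arms in a fairness round.

## 6 THEORETICAL ANALYSIS

We begin with fairness.

**Theorem 1.** *For any CMAB algorithm `Learn`, Algorithm 1 is anytime fair in each of the following cases:*

*(a) $\eta\le1$ and the even timetable is used;*

*(b) condition (2) holds and the episodic timetable is used.*

Write $c_i(s)$ for the counter of arm $i$ after $s$ fairness rounds. The following lemma carries the proof.

**Lemma 1.** *If $r_i>0$, then $r_is<\eta\,(c_i(s)+1)$ for all $s\ge0$.*

*Proof.* We use induction on $s$. The case $s=0$ holds because $\eta\ge r_i>0$. If arm $i$ is pulled in fairness round $s$, the left side grows by $r_i$ and the right side by $\eta\ge r_i$, so the inequality persists.

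Otherwise, let $\lambda=r_i/(c_i(s)+1)>0$ be the priority of arm $i$ in that round. The $K$ arms chosen instead had priority at least $\lambda$. Priorities never increase, so these $K$ arms had priority at least $\lambda$ in all earlier fairness rounds too. Hence *every fairness pull so far was made at priority at least $\lambda$.* The latest such pull of an arm $j$, if there was one, was made at priority $r_j/c_j(s)$. Therefore $\lambda c_j(s)\le r_j$ for every $j$. The inequality is strict for $j=i$, since $\lambda c_i(s)=r_i-\lambda$. Summing over the arms gives
$$\lambda Ks=\lambda\sum_jc_j(s)<\sum_jr_j\le K\eta.$$
Thus $\lambda s<\eta$, which is the claim. ∎

The next lemma is needed only to retain the original intervals in case (b).

**Lemma 2.** *Under (2), the episodic timetable is well defined and satisfies (1) with $B=H$.*

*Proof.* By (2), $\eta\le\kappa\max_ir_i\le\frac12-\frac\kappa H$. This bound, and $x\le\lceil x\rceil\le x+1$, give respectively
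$$2\eta H+\kappa+1\le H,\qquad \eta\ell H\le M_\ell\le\eta\ell H+\kappa+1.$$
Since $M_\ell$ is nondecreasing, it follows that $0\le M_{\ell+1}-M_\ell\le H$ for all $\ell\ge0$. So each fairness interval fits in its episode, and $M_1\le H$. For $t\le M_1$ we have $F(t)=t\le H$, and (1) holds.

Within an episode, $F(t)-\eta t$ first rises and then falls. It therefore suffices to check the lower bound at the boundaries $t=M_1+\ell H$ with $\ell\ge0$. There,
$$F(t)=M_{\ell+1}\ge\eta(\ell+1)H\ge\eta t.$$
For the upper bound, any $t$ in episode $\ell$ exceeds $(\ell-1)H$, so
$$F(t)\le M_{\ell+1}\le\eta t+2\eta H+\kappa+1\le\eta t+H.\qquad∎$$

**Proof of Theorem 1.** An arm with $r_i=0$ requires nothing. If $r_i>0$, then Lemma 1 and (1) give
$$n_{i,t}+1\ \ge\ c_i(F(t))+1\ >\ \frac{r_iF(t)}{\eta}\ \ge\ r_it.$$
Since $n_{i,t}$ is an integer, $n_{i,t}\ge\lfloor r_it\rfloor$. ∎

We now turn to regret.

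**Theorem 2.** *Suppose that, for every $m$, `Learn` has $\beta$-regret at most $C\,L(m)$ after $m$ rounds. Here $C>0$ is a constant and $L$ is nonnegative and nondecreasing on $[0,\infty)$. Then for every $T$, the $(1-\eta)\beta$-regret of Algorithm 1 is at most*
$$\beta B+C\,L\big((1-\eta)T\big),$$
*where $B=1$ in case (a) and $B=H$ in case (b). In particular, under (2) it is $O(\max\{\beta H,\,L((1-\eta)T)\})$ with either timetable.*

*Proof.* The number of learning rounds, $m=T-F(T)$, is deterministic. By (1),
$$(1-\eta)T-B\le m\le(1-\eta)T.$$
The timetable is fixed in advance and `Learn` sees only its own rounds, so these rounds have the law of an ordinary run of length $m$. Their expected reward is at least $\beta mf(S^\star)-C\,L(m)$. Fairness rounds earn a nonnegative reward, and $f(S^\star)\le1$. The regret is therefore at most
$$\beta\big((1-\eta)T-m\big)f(S^\star)+C\,L(m)\le\beta B+C\,L\big((1-\eta)T\big).\qquad∎$$

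**Remark 1.** Condition (2) implies $\eta<1/2$. Case (a) alone therefore delivers both guarantees sought in [11], with Lemma 1 as its only lemma. Also, the proof of Theorem 2 never uses the ranking, so it proves the regret bound for the LRPT version as well.

*On the tightness of case (a).* Any collection of rounds whose pulls meet all quotas for time $T$ has size at least
$$\max\Big\{\frac1K\sum_i\lfloor r_iT\rfloor,\ \max_i\lfloor r_iT\rfloor\Big\}>\eta T-\frac NK.$$
So the $\lceil\eta T\rceil$ fairness rounds exceed this minimum by less than $N/K+1$. Applying the bound to all $T$ rounds and letting $T\to\infty$ shows that no algorithm is anytime fair when $\eta>1$. Case (a) thus covers all feasible quotas.

## 7 DISCUSSION: WHY THE REPAIR IS NEEDED

The printed `Fair-CMAB` [11, Algorithm 2] uses the episodic timetable. In the opening interval it gives arm $i$ the demand $\lceil r_iH\rceil$, and it repeatedly pulls the $K$ arms with the largest remaining demand. The example below uses only these facts. It is unaffected by tie-breaking or by the choice of demands in later episodes.

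**Proposition 1.** *There are an instance satisfying (2) and a learner for which the printed `Fair-CMAB` has $n_{1,t}<\lfloor r_1t\rfloor$ for infinitely many $t$.*

*Proof.* Take
$$N=9,\quad K=2,\quad H=100,\quad r_1=0.02,\quad r_2=\dots=r_9=0.001.$$
Then $\kappa=5$, and (2) holds with $\epsilon=0.02$. Let the learner always play $\{2,3\}$. We have
$$M_\ell=\max\{\ell+4\lceil\ell/10\rceil,\ 2\ell\},$$
so $M_1=5$, $M_2=6$, $M_3=7$, and $M_\ell=2\ell$ for $\ell\ge4$.

The opening demands are $(2,1,\dots,1)$. Round 1 pulls arm 1 and one other arm. This leaves eight arms with demand $1$, and rounds 2 to 5 pull each of them once. Arm 1 therefore misses three of the five opening rounds.

For $\ell\ge3$, time $t=100\ell$ lies in episode $\ell$. Hence
$$n_{1,t}\le M_{\ell+1}-3=2\ell-1<2\ell=\lfloor r_1t\rfloor.\qquad∎$$

Concretely, the fairness rounds up to time $300$ are $1,\dots,6$, $106$ and $206$. Arm 1 receives at most five pulls and is owed six, whereas [11, Theorem 1] promises fairness for all $t>5$. The step that fails is [11, Lemma 3], which says that each fairness interval is long enough for its demands. In episode 1, arm 1 has demand $2$ and the interval has length $1$.

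Requiring a learner with sublinear regret does not remove the violation at time $300$. Any learner can be preceded by $300$ plays of $\{2,3\}$ at constant extra regret. Nor does it help to read the printed learning loop literally, in which case it runs one extra round per episode and only postpones the fairness rounds.

Algorithm 1 handles this instance by letting arm 1 run ahead of its quota. Here $\eta=r_1$, so Lemma 1 shows that arm 1 is pulled in every fairness round.

## 8 CONCLUSION AND FUTURE WORK

Ranking arms by $r_i/(c_i+1)$ makes the fairness guarantee of `Fair-CMAB` correct and reduces its proof to one counting argument. The guarantee then holds from the first round, and episodes become optional. The argument relies on every $K$-set being an allowed action. We leave open whether an equally short proof exists for matroid or path constraints, an extension raised in [11].
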